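# Schema Independent Learning with Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A query-based relational learner identifies a Horn definition by showing databases to an oracle. Known learners build these databases by deleting data, which violates inclusion dependencies. Such a database has no counterpart under an equivalent schema, and equivalent definitions may disagree on it. We ask whether efficient learning is possible when every database shown must be a finite instance of the schema. A learner with this property transfers across compositions and decompositions with no change in its number of queries.

The answer depends on the width of the inclusion dependencies. Over every schema with arbitrary functional dependencies and unary inclusion dependencies, cyclic or not, we learn all safe, head-connected Horn definitions in deterministic polynomial time. In contrast, there is one schema with keys and inclusion dependencies with equality, of width at most two, over which even a single clause cannot be learned in polynomial time, assuming that factoring Blum integers is hard. Under the same assumption, it is undecidable whether a schema of the latter kind admits an efficient learner.

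## 1 Introduction

The same data can be stored under many schemas, and a learning algorithm should not be sensitive to the choice. Picado, Termehchy, Fern and Ataei [16] formalized this requirement as *schema independence*. For learning from a fixed sample they proposed Castor, which respects the inclusion dependencies of the schema whenever it adds or removes a literal. They also considered *query-based* algorithms, which question an oracle, and argued that the query complexity of Khardon's algorithm A2 [14] changes under decomposition. They did not give a query-based counterpart of Castor.

There is an obstacle that comes before counting queries. The questions that these algorithms ask need not make sense under another schema.

**Example 1.1.** In the Original UW-CSE schema of [16], the relations *student(stud)*, *inPhase(stud, phase)* and *yearsInProgram(stud, years)* list the same students. The 4NF schema joins them into one relation. A learner that wants to know whether Abe's phase matters deletes his *inPhase* fact and asks whether he is still a positive example. No 4NF database corresponds to the result. Moreover, the definitions
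$$T(x)\leftarrow \mathit{student}(x)\qquad\text{and}\qquad T(x)\leftarrow \mathit{inPhase}(x,y)$$
are equivalent over the schema but give different answers to this question.

The remedy is to ask only about *legal* databases, that is, finite ones that satisfy the constraints. In Example 1.1 it suffices to give Abe a fresh phase. In general the restriction is severe. If every boss is an employee with a boss, then every nonempty legal database contains a cycle, so a repair creates patterns that the target may test for. If all relations are permutations of one set, a connected legal database has no nonempty proper legal part.

We determine the widths of inclusion dependencies for which legal questions suffice. Our contributions are as follows.

- We define learning from legal instances and observe that its query complexity is unchanged by (de)composition (Section 3).
- We present Pollux, a polynomial-time learner for every fixed schema with functional dependencies and unary inclusion dependencies (Section 4). Targets may have any number of clauses, with arbitrary joins and self-joins.
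- We construct a schema with keys and inclusion dependencies with equality, of width at most two, over which learning one clause is cryptographically hard, although coverage testing is easy. We deduce that, under the same assumption, efficient learnability of a schema is undecidable (Section 5).

## 2 Background

### 2.1 Related Work

Exact learning with membership and equivalence queries is due to Angluin [2]. Horn expressions were studied in this model by Angluin, Frazier and Pitt [3] and by Khardon [14]. Without constraints, unions of conjunctive queries are learnable in polynomial time by taking products of examples and minimizing them [10]; see also [9]. Pollux uses the same outer loop. If the oracle evaluated one fixed syntactic form of the target on illegal databases, that loop alone would work over every schema.

The closest results with constraints are those of Funk, Jung and Lutz. They learn restricted conjunctive queries under $\mathcal{EL}^r$ ontologies [12], and tree-shaped queries under DL-Lite ontologies with restricted functionality [13]. Their progress argument for minimal hypotheses is a model for ours. Their learner may submit an incomplete database, and the oracle returns the certain answer over all its completions. Our oracle only evaluates the target on a complete, finite database, so the learner must find suitable completions itself. We also allow arbitrary arities, arbitrary functional dependencies, cyclic clauses and unions.

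Amarilli and Benedikt [1] show that functional and unary inclusion dependencies have finite completions that are faithful to all queries up to a given size. They build on the counting arguments of Cosmadakis, Kanellakis and Vardi [11] and on Otto's use of groups to remove short cycles [15]. We borrow both ideas. Their construction does not give completions of size polynomial in the size of the query. Ours have polynomial size, need not be faithful, and are corrected as learning proceeds. Separating group elements by reduction modulo a small prime is a standard device in quantitative residual finiteness [7].

Our lower bound combines Baumslag's method of deriving infinitely many commutation relations from finitely many [5], the Steinberg relations for elementary matrices, and Ben-Or and Cleve's simulation of formulas by such matrices [6]. It rests on the hardness theorem of Angluin and Kharitonov [4].

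### 2.2 Basic Definitions

A *schema* consists of finitely many relation symbols of positive arity, with functional dependencies (FDs) and inclusion dependencies (INDs). FDs have nonempty left sides. The *width* of an IND $R[X]\subseteq S[Y]$ is $|X|$, and an IND of width one is *unary*. An *IND with equality* $R[X]=S[Y]$ asserts both inclusions.

An *instance* is a finite set of facts that satisfies the constraints. An *example* is an instance together with a *head tuple* of values, whose length is the arity of the target relation.

A *definition* is a finite set of nonrecursive, constant-free Horn clauses for the target relation. Variables may repeat in a head. Throughout, clauses satisfy two conditions that also appear in [16]:

- *Safe:* every head variable occurs in the body.
- *Head-connected:* every body atom is linked to a head variable by a chain of atoms that share variables.

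The *size* of a definition is its number of variable occurrences.

A *match* of a clause maps its body atoms to facts and its head to the head tuple. An example is *positive* if some clause of the target has a match in it, and *negative* otherwise. The direct product $J\times K$ of two examples is an example. A clause has a match in it exactly when it has a match in both factors. We write $\mathbf 1$ for the example with one value and one fact in every relation, so that $J\times\mathbf 1\cong J$.

## 3 Framework

### 3.1 Learning from Legal Instances

The learner knows the schema and the arity of the target $h$. In a *membership query* it presents an example and is told whether it is positive. In an *equivalence query* it presents a definition. The oracle either confirms that this definition agrees with $h$ on all examples, or returns an example on which they differ. All examples, in both directions, satisfy the constraints.

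**Definition 3.1.** A schema is *efficiently learnable* if some algorithm identifies every target $h$ up to equivalence using these queries, and the time it has used is at every moment polynomial in the size of $h$ and of the largest counterexample received so far. The polynomial may depend on the schema.

### 3.2 Schema Independence

Call a bijection $\tau$ from the instances of $\mathcal R$ to those of $\mathcal S$ *connected* if both $\tau$ and $\tau^{-1}$ define each relation by one safe, constant-free clause with a connected body. Projections and joins without Cartesian products have this form. Hence all the (de)compositions of [16] are connected.

**Proposition 3.2.** *Let $\tau:\mathcal R\to\mathcal S$ be connected. Every efficient learner for $\mathcal R$ yields an efficient learner for $\mathcal S$ that asks the same number of queries on corresponding targets and counterexamples.*

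*Proof.* Unfolding a definition through $\tau$ or $\tau^{-1}$ preserves safety and head-connectedness, and multiplies its size by at most a constant. To learn $h$ over $\mathcal S$, run the given learner with target $h\circ\tau$. Translate a membership query $J$ to $\tau(J)$, a hypothesis $H$ to $H\circ\tau^{-1}$, and a counterexample $J$ to $\tau^{-1}(J)$. Each translation takes polynomial time and preserves the answer. ∎

This argument is unavailable for a learner that leaves the set of instances, since $\tau$ is a bijection only there. The question is therefore which schemas are efficiently learnable.

## 4 Pollux

Fix a schema with FDs and unary INDs, and a target $h$ of size $k$. We add to the schema all FDs and unary INDs that hold in every finite instance. These can be computed [11], and adding them does not change the instances.

A *column* is an attribute of a particular relation. Let $\mathcal C$ be the set of columns. We write $c\subseteq c'$ for a unary IND and $c\to c'$ for an FD between two columns of one relation. Both relations are reflexive and transitive.

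Pollux keeps incomplete databases, which we call fragments, and completes them before showing them to the oracle. It places finite groups between a fragment and the rest of its completion, so that the target cannot reach the latter. The groups may themselves make an example positive by accident. When this obstructs learning, Pollux locates one of polynomially many responsible positions and corrects it.

### 4.1 Fragments and Their Completion

A *fragment* $X$ consists of a finite set of values, a head tuple, a set of facts satisfying the FDs, and a *type* $\mathrm{col}(x)\subseteq\mathcal C$ for each value $x$. The type contains every column in which $x$ occurs, and is closed upward under the INDs. A *gap* is a pair $(x,c)$ such that $c\in\mathrm{col}(x)$ but $x$ does not occur in $c$. Examples are the fragments without gaps.

A *homomorphism* $\varphi:X\to Y$ preserves facts and the head tuple, and satisfies $\mathrm{col}(x)\subseteq\mathrm{col}(\varphi(x))$. We write $X-f$ for $X$ without the fact $f$, with all values and types retained. In a product of fragments, the type of a pair is the intersection of the two types. If $J$ is an example, every gap of $X\times J$ projects to a gap of $X$.

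The *clause of* $X$ has the head tuple as its head and one body atom for each fact. For each gap $(x,c)$ it also has an atom with $x$ in column $c$ and fresh variables elsewhere. It has a match in an example $J$ exactly when $X\to J$.

An *extension* of $X$ adds facts in which a value $x$ of $X$ occurs in a column $c$ only if $(x,c)$ is a gap.

**Lemma 4.1.** *Given a fragment $X$, one can compute in polynomial time an extension that is an example and fills every gap. We call it the completion of $X$.*

*Proof.* Let $\preceq$ be the least preorder on columns with $c\preceq c'$ whenever $c\subseteq c'$ or $c'\to c$. If $c\preceq c'$, then $c$ has at most as many values as $c'$ in every instance. Put $\mathrm{ht}(c)=|\{c':c\preceq c'\}|$.

An inclusion or surjection between finite sets of equal size is a bijection. So if $c\subseteq c'$ or $c'\to c$, then either the reverse dependency holds too, or $\mathrm{ht}(c)>\mathrm{ht}(c')$.

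Let $r$ be the maximum arity and let $n$ be one more than the number of values of $X$. Put
$$d_c=n(2r)^{\mathrm{ht}(c)},\qquad N=4r\max_c d_c .$$
Let $V_c=\{x:c\in\mathrm{col}(x)\}$. Enlarge $V_c$ to a set $U_c$ of size $N-d_c$ by adding an initial segment of one fixed sequence of fresh values.

Suppose $c\subseteq c'$. If also $c'\subseteq c$, then $U_c=U_{c'}$. Otherwise $d_c\ge d_{c'}+n$ and $V_c\subseteq V_{c'}$, so $U_c\subseteq U_{c'}$. It remains to extend each relation, preserving its FDs, so that column $c$ contains exactly the values in $U_c$.

Fix a relation. Let $m_c$ be $d_c$ plus the number of values that already occur in $c$. Then $d_c\le m_c\le 2d_c$, and exactly $N-m_c$ members of $U_c$ are still unused in $c$. Columns that determine each other have equal $m_c$. Choose one representative $b$ from each class of such columns, and define recursively
$$\lambda_b=m_b-\sum_{b'\to b,\ b'\ne b}\lambda_{b'} .$$
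By induction $0\le\lambda_b\le m_b$. Indeed, the sum has fewer than $r$ terms, and each lies between $0$ and $2d_{b'}\le d_b/r$.

Take $N$ rows with distinct entries. For each $b$ select $\lambda_b$ pairs of rows, all pairs being disjoint. This is possible because $2\sum_b\lambda_b\le N$. Make each pair selected for $b$ agree exactly on the columns that $b$ determines.

Any two rows now agree on a set of columns that is empty or closed under the FDs, so the FDs hold. Column $c$ has $N-\sum_{b\to c}\lambda_b=N-m_c$ distinct entries. Rename them bijectively to the unused members of $U_c$, and add the rows to $X$. A new row agrees with an old fact in no column, so the FDs still hold. ∎

### 4.2 Plugs

Let $F$ be the free group on $\mathcal C$, and let $\rho:F\to\Gamma$ be a homomorphism to a finite group. For each relation $R$ with columns $c_1,\dots,c_j$, form the facts
$$R(\gamma\rho(c_1),\dots,\gamma\rho(c_j)),\qquad\gamma\in\Gamma .$$
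Every element of $\Gamma$ occurs exactly once in every column. Give each the type $\mathcal C$.

The *plug* for a gap $(x,c)$ is a fresh copy of these facts in which the occurrence of $1$ in column $c$ is replaced by $x$. We call $x$ the *entry* of the plug and the copy of $1$ its *exit*. The plug fills the gap $(x,c)$ and creates one new gap, at its exit.

Values in a plug occur in more columns than the INDs require. To control this, we postpone the plugs along selected paths.

Give each gap $(x,c)$ of a fragment $X$ the *address* $c^{-1}\in F$. To *expand* a gap $(x,c)$ with address $w$, add a fact with $x$ in column $c$ and a fresh value $y_{c'}$ in each other column $c'$. The type of $y_{c'}$ is $\{c'':c'\subseteq c''\}$. A new gap $(y_{c'},c'')$ receives the address $wc'c''^{-1}$. All addresses are reduced words.

For a finite set $W\subseteq F$, define three fragments:

- $X_W$ is obtained from $X$ by expanding gaps whose addresses lie in $W$, until none is left.
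- $X^W$ is obtained from $X_W$ by attaching a plug at every gap. Each plug inherits the address of its gap, which is not in $W$.
- $I_W(X)$ is the completion of $X^W$.

No fact added in the first two steps agrees with another fact in any column, so the FDs are preserved. Each gap of $X$ causes at most $|W|$ expansions. The construction therefore takes time polynomial in the sizes of $X$, $W$ and $\Gamma$. The only gaps of $X^W$ are at exits.

**Example 4.2.** Take *reportsTo(emp, boss)* with $\mathit{boss}\subseteq\mathit{emp}$, a unary relation *professor*, and the target
$$T(x)\leftarrow\mathit{reportsTo}(x,y),\ \mathit{professor}(y).$$
Let $X$ have no facts and one value, of type $\{\mathit{emp}\}$. Then $I_\emptyset(X)$ is positive, because everyone inside a plug is a professor. With $W=\{\mathit{emp}^{-1}\}$ the boss is created by an expansion, and $I_W(X)$ is negative.

A clause can contain exponentially many paths. We show that only polynomially many addresses matter nonetheless.

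An *occurrence* $(y,\alpha,c)$ is a variable $y$ in column $c$ of a body atom $\alpha$ of $h$. The *search* from this occurrence labels variables with elements of $F$, as follows.

1. Set $\omega(y)=1$ and process $(y,\alpha,c)$.
2. To process $(z,\beta,d)$, record the word $\omega(z)d^{-1}$. Then go through the columns $d'$ of $\beta$. If the variable in column $d'$ is unlabelled, label it $\omega(z)d^{-1}d'$.
3. Process every occurrence of every variable whose label is not $1$, once each, in some fixed order.

Let $\mathrm{Pos}(h)$ be the set of all labels and recorded words, over all searches, in reduced form. It has at most $2k^2$ members, each of length $O(k)$. Within a search, each word after the initial $1$ arises from an earlier one by multiplication by one letter. Hence $\mathrm{Pos}(h)$ is closed under prefixes.

Call $\rho$ *good* if it is injective on $\mathrm{Pos}(h)$. The group $\mathrm{SL}_2(\mathbb Z)$ contains a free group of rank two [17], and hence a copy of $F$. Fix such an embedding, and let $\rho_p:F\to\mathrm{SL}_2(\mathbb F_p)$ be its reduction modulo $p$.

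**Lemma 4.3.** *The homomorphism $\rho_p$ is good for some prime $p=O(k^5)$.*

*Proof.* For each pair of distinct words in $\mathrm{Pos}(h)$, choose a nonzero entry of the difference of their matrices. These are $O(k^4)$ integers of $O(k)$ bits, so their product has $O(k^5)$ bits. By Chebyshev's estimate, the product of the primes up to $y$ is $2^{\Omega(y)}$. Hence some prime $p=O(k^5)$ divides none of the chosen integers. ∎

We assume that $\rho$ is good until the proof of Theorem 4.8.

**Lemma 4.4.** *Let $\pi:Y\to X^W$ be a homomorphism of fragments that sends every value with a gap to an exit. Let $\mu$ be a match of a clause of $h$ in an extension of $Y$. Then $\mu$ uses only facts of $Y$. Moreover, if $\pi\mu$ uses a fact of a plug, the address of that plug is in $\mathrm{Pos}(h)$.*

*Proof.* The *branch* of a gap $(x,c)$ of $X$ consists of all facts of $X^W$ grown from that gap. Its *root* is $x$. View the branch as a graph, with an edge labelled $d$ from each fact to its value in column $d$. Traversing an edge backwards reads $d^{-1}$. No node has two incident edges with the same label, so every cancellation in the label of a walk comes from a backtrack.

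Consider a walk in the branch that starts at $x$ and has reduced label $w\in\mathrm{Pos}(h)$. Remove its backtracks, which does not change its endpoint. The walk now descends the tree of expanded facts and may then enter a plug. Suppose it reaches the entry of that plug after the prefix $u$ of $w$. A value reached after a longer prefix $v$ corresponds to the group element $\rho(u^{-1}v)$. This element is not $1$, since $u$ and $v$ are distinct members of $\mathrm{Pos}(h)$. So the walk stays in the plug, and neither returns to its entry nor reaches its exit. We conclude:

(∗) The walk ends at $x$ exactly when $w=1$. It does not end at an exit. If it ends at a fact of a plug, the address of that plug is a prefix of $w$, and so lies in $\mathrm{Pos}(h)$.

Extend $\pi$ by the identity on the new values of the extension, which we take to be outside $X^W$. Let $Z$ be $X^W$ together with the images of the new facts. These images contain only exits and new values. Then $\nu=\pi\mu$ is a match in $Z$.

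Call an occurrence $(y,\alpha,c)$ *active* if $\nu(y)$ is a value of $X$ and $\nu(\alpha)$ is not a fact of $X$. In that case $\nu(\alpha)$ is the first fact of the branch of the gap $(\nu(y),c)$. By induction along the search from an active occurrence:

- each labelled variable $z$ is mapped to the end of a walk in this branch, from its root, with reduced label $\omega(z)$;
- the atom of each processed occurrence is mapped to the end of such a walk whose reduced label is the recorded word.

For the induction step, suppose $\omega(z)\neq1$. By (∗), $\nu(z)$ is neither the root nor an exit. So every fact of $Z$ that contains $\nu(z)$ belongs to the branch, and the walk can be continued there.

Call a variable *settled* if $\nu$ maps it into $X$, or if it receives a label other than $1$ in the search from some active occurrence. Head variables are settled. An atom with a settled variable is either mapped to a fact of $X$ or processed in the search from an active occurrence. In both cases all its variables are settled, because a variable labelled $1$ is mapped to the root. By head-connectedness, every variable is settled.

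By (∗), $\nu$ therefore uses no exit and no new value, so $\mu$ uses no new fact. Every atom that $\nu$ maps into a plug is processed in the search from an active occurrence, so (∗) also gives the last claim. ∎

Taking $Y=X^W$ gives a fact that we use repeatedly:

(†) *An example that extends $X^W$ is positive exactly when $h$ has a match in $X^W$.*

### 4.3 Probing

We would like $I_W(D)$ to satisfy no more clauses than any example into which $D$ maps. The next lemma turns an observed failure of this property into a new address. It does not need to find a homomorphism, which could be NP-hard.

**Lemma 4.5.** *There is a polynomial-time procedure $\mathrm{Probe}(D,J,K)$, using membership queries, that takes a fragment $D$ and examples $J,K$, and returns either nothing or a word in $\mathrm{Pos}(h)\setminus W$. It returns a word whenever*
$$D\to J,\qquad I_W(D)\times K\text{ is positive},\qquad J\times K\text{ is negative}.$$

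*Proof.* Let $\sigma_1,\dots,\sigma_m$ be the gaps of $D_W$, and let $C_1,\dots,C_m$ be their plugs in $D^W$. For $0\le i\le m$, form
$$(D_W\cup C_{i+1}\cup\dots\cup C_m)\times J .$$
At each gap of this product that projects to some $\sigma_l$ with $l\le i$, attach a fresh copy of $C_l$. Call the result $Y_i$.

Let $Z_i$ be the completion of $Y_i\times K$. Query all the $Z_i$. If $Z_{i-1}$ and $Z_i$ receive different answers for some $i$, return the address of $\sigma_i$.

The natural projection $Y_i\times K\to D^W$ sends every value with a gap to an exit. By Lemma 4.4, every match in $Z_i$ lies in $Y_i\times K$. The fragments $Y_{i-1}\times K$ and $Y_i\times K$ have the same facts, except for those that project into $C_i$. So if the answers differ, a match on the positive side uses such a fact. By Lemma 4.4, the returned address is in $\mathrm{Pos}(h)$. It is not in $W$, since $\sigma_i$ was not expanded.

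Now assume the three conditions. A match in $Z_0$ would lie in $D^W\times J\times K$ and project to $J\times K$. So $Z_0$ is negative.

Since $J$ has no gaps, a homomorphism $D\to J$ extends, one expansion at a time, to a homomorphism $\varphi:D_W\to J$. The map $x\mapsto(x,\varphi(x))$ preserves types exactly, and sends each gap of $D_W$ to a gap of $D_W\times J$. It therefore extends to a homomorphism $D^W\to Y_m$.

Some clause has matches in both $I_W(D)$ and $K$. By Lemma 4.4 the first match lies in $D^W$. Thus this clause has a match in $Y_m\times K$, and $Z_m$ is positive. Hence two consecutive answers differ. ∎

### 4.4 Minimizing Fragments

The procedure $\mathrm{Minimize}(J)$ takes a positive example $J$ and starts with $D=J$. As long as $I_W(D-f)$ is positive for some fact $f$ of $D$, it replaces $D$ by $D-f$. Finally it discards the values that occur neither in a fact nor in the head tuple.

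**Lemma 4.6.** *The result $D$ maps to $J$. The example $I_W(D)$ is positive, and $I_W(D-f)$ is negative for every fact $f$ of $D$. The fragment $D$ has at most $k$ facts and $k$ values, and its clause is safe and head-connected.*

*Proof.* The first two sentences hold by construction before the final step. A discarded value and its branches are disconnected from the head tuple, both in $D^W$ and in each $(D-f)^W$. By (†), discarding them changes no answer.

Take a match in $D^W$. It uses every fact $f$ of $D$, since otherwise it would lie in $D^W-f\subseteq(D-f)^W$. This gives both size bounds. The image of the match is connected to the head tuple, and each branch meets $D$ in a single value. So the facts of $D$ are connected to the head tuple within $D$. Every head value occurs in $D^W$, and hence has a nonempty type, which gives safety. ∎

### 4.5 The Learning Algorithm

Algorithm 1 keeps a list $L$ of fragments. Whenever a call to Probe returns a word, the algorithm adds that word to $W$ and goes back to line 2.

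**Algorithm 1: Pollux, for a fixed $\rho$.**

```
 1  W ← ∅
 2  L ← ∅
 3  repeat
 4     ask an equivalence query for the clauses of the members of L
 5     if the answer is yes, stop; otherwise let P be the counterexample
 6     if P is negative then
 7        for each D in L:  Probe(D, P, 1)
 8     else
 9        if I_W(D) × P is positive for some D in L then
10           remove D from L;  J ← I_W(D) × P;  D′ ← Minimize(J)
11           for each fact f of D:  Probe(D′, I_W(I_W(D) − f), 1)
12        else
13           J ← P;  D′ ← Minimize(J)
14        for each E in L:  Probe(D′, J, I_W(E))
15        add D′ to L
```

**Lemma 4.7.** *If $\rho$ is good, Algorithm 1 stops after $O(k^6)$ rounds. Each round takes time polynomial in $k$, $|\Gamma|$ and the size of its counterexample.*

*Proof.* By Lemma 4.5, $W\subseteq\mathrm{Pos}(h)$ throughout, and there are at most $2k^2$ restarts. We bound the number of rounds between restarts.

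*Negative counterexamples.* If $P$ is negative, then $D\to P$ for some $D\in L$. By Lemma 4.5, line 7 causes a restart.

*Length of the list.* We claim that $I_W(D)\times I_W(E)$ is negative for distinct members $D,E$ of $L$. At line 14, the example $J\times I_W(E)$ is negative for every $E\in L$. After line 10 this follows from the claim for the previous list. After line 13 it follows from the failed test in line 9. Also $D'\to J$. So unless line 14 causes a restart, $I_W(D')\times I_W(E)$ is negative, which proves the claim.

Each $I_W(D)$ with $D\in L$ has a match of some clause of $h$, and by the claim no clause serves two members. Hence $|L|\le k$.

*Replacements.* Suppose $D$ is replaced by $D'$, and let $\pi:D'\to I_W(D)$ be the projection. Fix a fact $f$ of $D$ and put $J_f=I_W(I_W(D)-f)$.

The gaps of $I_W(D)-f$ are exactly the gaps of $D-f$ that are not gaps of $D$. Their branches, together with $D^W-f$, form $(D-f)^W$. All other facts of $J_f$ come from the two completions, and meet $(D-f)^W$ only at its gaps. So $J_f$ is an extension of $(D-f)^W$. By (†) and Lemma 4.6, it is negative.

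If $f$ were not in the image of $\pi$, we would have $D'\to I_W(D)-f\to J_f$, and line 11 would cause a restart. So the image of $\pi$ contains every fact of $D$.

Associate with each fragment the triple
$$\Bigl(\text{number of facts},\ \text{number of values},\ -\textstyle\sum_x|\mathrm{col}(x)|\Bigr).$$
We show that the triple of $D'$ is lexicographically larger than that of $D$. The first coordinate cannot decrease. If it is unchanged, $\pi$ maps the facts of $D'$ bijectively onto those of $D$, and so maps the values of $D'$ onto those of $D$. If the second coordinate is also unchanged, $\pi$ is a bijection on values with $\mathrm{col}(x)\subseteq\mathrm{col}(\pi(x))$. If all three are unchanged, then $D\cong D'\to P$. But then the hypothesis already covered the positive counterexample $P$, which is impossible.

By Lemma 4.6 there are $O(k^3)$ possible triples. So there are $O(k^4)$ rounds between restarts. The time bound follows from Lemmas 4.1, 4.5 and 4.6 and the bounds on $W$ and $L$. ∎

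**Theorem 4.8.** *Every schema with FDs and unary INDs is efficiently learnable by a deterministic algorithm. So is every schema obtained from one by compositions and decompositions.*

*Proof.* For $t=1,2,4,\dots$ and each prime $p\le t$, run Algorithm 1 with $\rho_p$ from the beginning for $t$ steps. Abandon a run if it is about to propose a clause that is unsafe or not head-connected. All membership queries are legal whether or not $\rho_p$ is good, and a run stops only when the oracle confirms its hypothesis.

We have $|\mathrm{SL}_2(\mathbb F_p)|<p^3$. By Lemmas 4.3, 4.6 and 4.7, a stage can fail only if $t$ is below a fixed polynomial in $k$ and the size of the largest counterexample so far. This proves the first statement. The second follows from Proposition 3.2. ∎

## 5 Inclusion Dependencies of Width Two

Our lower bounds use the following assumption.

**(H)** Boolean formulas cannot be predicted in polynomial time from random examples and membership queries.

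Angluin and Kharitonov [4] proved (H) assuming the intractability of any one of three problems: factoring Blum integers, inverting RSA, or recognizing quadratic residues modulo a composite. By the standard simulation of equivalence queries by sampling [2], (H) also rules out polynomial-time exact learning of formulas with membership and equivalence queries, for any hypotheses that can be evaluated in polynomial time.

We construct a schema in which any legal database of size $N$ reveals at most $N^2$ values of a hidden formula, and the arguments of these values can be read off the database.

### 5.1 Schemas from Groups

Take a finite presentation of a group $G$. By adding generators for the identity, for inverses and for prefixes of relators, we may assume that every defining relation has the form $gg'=g''$.

The schema $\mathcal R_G$ has a relation $E_g(A,B)$ for each generator. For each defining relation $gg'=g''$ it has a relation $U(A,B,C)$ with
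$$U[A,B]=E_g[A,B],\qquad U[B,C]=E_{g'}[A,B],\qquad U[A,C]=E_{g''}[A,B].$$
Every attribute is a key of its relation, and unary INDs with equality make all columns contain the same values.

The instances of $\mathcal R_G$ are exactly the right actions of $G$ on finite sets. A word $w=g_1\cdots g_m$ gives the clause
$$T(y_0)\leftarrow E_{g_1}(y_0,y_1),\dots,E_{g_m}(y_{m-1},y_0),$$
which holds exactly when $w$ fixes the head value. Since all attributes are keys, the head value determines at most one candidate match of any head-connected clause. So every definition can be evaluated in polynomial time.

### 5.2 A Group That Evaluates Formulas

Write $g^a=aga^{-1}$ and $[a,b]=aba^{-1}b^{-1}$. Let $G$ have generators $s,t,u_1,u_2,u_3$, and $e_{ij}$ for distinct $i,j\in\{1,2,3\}$. Its relations are the following.

1. $[s,t]=1$ and, for all $i,j\in\{1,2,3\}$,
$$u_i^2=1,\qquad u_i^s=u_iu_i^t,\qquad [u_i,u_j]=[u_i,u_j^t]=1 .$$
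2. Whenever $\{i,j,l\}=\{1,2,3\}$, we have $e_{ij}^3=1$ and $[e_{ij},e_{jl}]=e_{il}$, and $e_{ij}$ commutes with each of $e_{il}$, $e_{lj}$, $t$, $u_l$ and $u_iu_j$.

Fix $n\geq 1$; the group does not depend on it. Let $\Lambda$ be the ring of functions $\{0,1\}^n\to\mathbb F_3$. The characters $\chi_A(x)=(-1)^{\sum_{a\in A}x_a}$, for $A\subseteq\{1,\dots,n\}$, form a basis of $\Lambda$. Put $u_{i,a}=u_i^{t^a}$ and $u_i(A)=\prod_{a\in A}u_{i,a}$.

**Lemma 5.1.** *There are homomorphisms $e_{ij}(\cdot):(\Lambda,+)\to G$ with $e_{ij}(1)=e_{ij}$ such that, whenever $\{i,j,l\}=\{1,2,3\}$,*
$$e_{ij}(\varphi)^{u_i(A)}=e_{ij}(\chi_A\varphi),\qquad[e_{ij}(\varphi),e_{jl}(\psi)]=e_{il}(\varphi\psi).$$
*Given a Boolean formula $\Phi$, viewed as an element of $\Lambda$, a word for $e_{12}(\Phi)$ can be computed in time polynomial in $n$ and the size of $\Phi$.*

*Proof.* We first show that all $u_{i,a}$ and $u_{j,b}$ commute. For $|a-b|\le1$ this follows from the relations. Suppose it holds for $|a-b|\le m$, where $m\ge1$. Conjugating $[u_{i,0},u_{j,m}]=1$ by $s$ shows that $u_{i,0}u_{i,1}$ commutes with $u_{j,m}u_{j,m+1}$. By induction, $u_{i,1}$ commutes with both factors of the latter product, and $u_{i,0}$ commutes with the first. Hence $u_{i,0}$ commutes with $u_{j,m+1}$. Conjugation by powers of $t$ completes the step.

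Since $e_{ij}$ commutes with $t$, $u_l$ and $u_iu_j$, it commutes with $u_l(A)$ and with $u_i(A)u_j(A)$. Define $e_{ij}(\chi_A)=e_{ij}^{u_i(A)}$. Conjugation by $u_1(A_1)u_2(A_2)u_3(A_3)$ then sends $e_{ij}$ to $e_{ij}(\chi_{A_i}\chi_{A_j})$.

Any two of the three products $\chi_{A_i}\chi_{A_j}$ can be prescribed independently. Conjugating the relations in item 2 therefore shows, for all characters $\chi,\chi'$, that $e_{ij}(\chi)$ commutes with $e_{il}(\chi')$ and $e_{lj}(\chi')$, and that
$$[e_{ij}(\chi),e_{jl}(\chi')]=e_{il}(\chi\chi').$$
Consequently $e_{ij}(\chi)$ also commutes with $e_{ij}(\chi')=[e_{il}(\chi'),e_{lj}]$. These elements have order dividing three, so $e_{ij}(\cdot)$ extends linearly to $\Lambda$.

The first identity holds on the basis, and hence everywhere. The second extends bilinearly, because the image of $e_{il}(\cdot)$ commutes with the images of $e_{ij}(\cdot)$ and $e_{jl}(\cdot)$.

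Finally, every formula can be converted in polynomial time to one over AND and NOT whose depth $d$ is logarithmic in its size [18]. In $\Lambda$, the variable $x_a$ is $\chi_{\{a\}}-1$, negation is $1-\varphi$, and conjunction is multiplication. As in [6], the identities give words of length $O(n4^d)$ for all $e_{ij}(\Phi)$. ∎

**Lemma 5.2.** *Given $x\in\{0,1\}^n$, one can construct in polynomial time an action of $G$ on a set $\Omega_x$ of size $O(n^2)$, and a point $o$, such that $e_{12}(\varphi)$ fixes $o$ exactly when $\varphi(x)=0$.*

*Proof.* Take the least $\ell>n$ of the form $2^m-1$. Choose $\xi_0:\mathbb Z_\ell\to\mathbb F_2$ of even weight with $\xi_0(a)=x_a$ for $1\le a\le n$. Let $(S\xi)(a)=\xi(a+1)$, and put $\xi_b=(1+S)^b\xi_0$.

Over $\mathbb F_2$ we have $(1+S)^{\ell+1}=1+S^{\ell+1}=1+S$. The image of $1+S$ consists of the vectors of even weight. Hence $\xi_\ell=\xi_0$, and we may take $b$ modulo $\ell$.

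Let $\Omega_x=\mathbb Z_\ell^2\times\mathbb F_3^3$. The generators act on $(a,b,v)$ as follows:

- $t$ increments $a$, and $s$ increments $b$;
- $u_i$ multiplies $v_i$ by $(-1)^{\xi_b(a)}$;
- $e_{ij}$ adds $v_i$ to $v_j$.

The relation $u_i^s=u_iu_i^t$ holds because $\xi_{b+1}(a)=\xi_b(a)+\xi_b(a+1)$. The shifts commute with each other and with every $e_{ij}$. The remaining relations are identities between diagonal and elementary matrices.

At $(a,b)=(0,0)$, the element $e_{12}(\chi_A)$ adds $\chi_A(x)v_1$ to $v_2$. So $e_{12}(\varphi)$ adds $\varphi(x)v_1$ to $v_2$. Take $o=(0,0,(1,0,0))$. ∎

The learner may query any finite action of $G$, not only the $\Omega_x$. The next lemma shows that this does not help.

**Lemma 5.3.** *Given $n$ and an action of $G$ on a finite set $\Omega$, the permutation induced by $e_{12}(\varphi)$ can be computed in time polynomial in $n$ and $|\Omega|$, using at most $|\Omega|^2$ evaluations of $\varphi\in\Lambda$.*

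*Proof.* Let $\mathfrak a$ be the set of $\psi\in\Lambda$ such that $e_{12}(\psi)$ acts trivially on $\Omega$. By Lemma 5.1, it is an additive subgroup closed under multiplication by characters. So it is an ideal. Since $\Lambda$ is a product of fields, $\mathfrak a$ consists of the functions that vanish on some set $Z\subseteq\{0,1\}^n$.

The additive group $\Lambda/\mathfrak a$ embeds in the symmetric group on $\Omega$. Hence $3^{|Z|}\le|\Omega|!$, and so $|Z|\le|\Omega|^2$.

For a string $y$, let $\delta_y$ be the indicator function of the strings in $\{0,1\}^n$ that begin with $y$. Then $y$ is a prefix of a member of $Z$ exactly when $e_{12}(\delta_y)$ acts nontrivially. We can test this by computing the word from Lemma 5.1 and applying it to every point. Extending prefixes one bit at a time lists $Z$ in polynomial time.

The function $\varphi-\sum_{z\in Z}\varphi(z)\delta_z$ lies in $\mathfrak a$. So $e_{12}(\varphi)$ acts as $\prod_{z\in Z}e_{12}(\delta_z)^{\varphi(z)}$. ∎

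### 5.3 Hardness of Learning

**Theorem 5.4.** *Under (H), the schema $\mathcal R_G$ is not efficiently learnable, even if the target is a single clause with one head variable.*

*Proof.* We turn an efficient learner for $\mathcal R_G$ into an exact learner for an unknown formula $\Phi$ in $n$ variables. The simulated target is the clause of the word for $e_{12}(1-\Phi)$. By Lemma 5.1 it has polynomial size. By Lemma 5.2, the example $(\Omega_x,o)$ is positive exactly when $\Phi(x)=1$.

Answer each membership query by Lemma 5.3, using membership queries to $\Phi$. A head value outside the instance gives a negative answer.

For an equivalence query $H$, propose the Boolean function that evaluates $H$ on $(\Omega_x,o)$. This function is computable in polynomial time. If it equals $\Phi$, we are done. Otherwise, a counterexample $x$ gives the counterexample $(\Omega_x,o)$ to $H$.

All counterexamples have $O(n^2)$ facts, so the simulation takes polynomial time. This contradicts (H). ∎

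Some schemas of width two are efficiently learnable, by the second part of Theorem 4.8. We finish by showing that they cannot be recognized. Bridson and Wilton [8] proved that it is undecidable whether a finitely presented group has a nontrivial finite quotient.

**Theorem 5.5.** *Under (H), it is undecidable whether a schema with keys and INDs with equality of width at most two is efficiently learnable.*

*Proof.* Let $Q$ be a finitely presented group with generators $q_1,\dots,q_m$, where $m\ge1$. Form $G'$ from the free product $G*Q$ as follows. For each generator $g$ of $G$, add generators $y_{g,i}$ and $z_{g,i}$ for $1\le i\le m$, and the relation
$$g=\prod_{i=1}^m\bigl[[q_i,y_{g,i}],z_{g,i}\bigr].$$
We show that $\mathcal R_{G'}$ is efficiently learnable exactly when $Q$ has no nontrivial finite quotient.

Suppose it has none. In every finite action of $G'$, the $q_i$ act trivially, and hence so does $G$. The $y_{g,i}$ and $z_{g,i}$ may be arbitrary permutations. Keeping only their relations is a connected transformation, since every other relation is defined by a path of these permutations. For the empty path, use $E_g(x,x)\leftarrow E_y(x,x')$ with any retained generator $y$. The resulting schema has only keys and unary INDs. So Theorem 4.8 and Proposition 3.2 apply.

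Otherwise, $Q$ acts on a finite set $B$, with some $q_i$ moving a point $b$. We construct an action of $G'$ on $(\Omega_x\sqcup\Omega_x)\times B$. Let $Q$ act on the second coordinate. Let $G$ act on the two copies of $\Omega_x$ in layer $b$, and trivially on the other layers.

For a generator $g$ of $G$, let $y^{-1}$ act as $g$ on the first copy in layer $b$, and trivially elsewhere. Choose a permutation $z$ of layer $b$ such that $zyz^{-1}$ acts as $g$ on the second copy, and trivially elsewhere. Such a $z$ is found by aligning cycles of equal length. Then $g$ acts as $[y^{-1},z]$.

The permutation $q_iyq_i^{-1}$ is supported on another layer, so it commutes with $y$ and $z$. Hence
$$[[q_i,y],z]=[y^{-1},z].$$
Set $y_{g,i}=y$ and $z_{g,i}=z$, and let $y_{g,j}$ and $z_{g,j}$ act trivially for $j\ne i$. All relations of $G'$ now hold.

Thus Lemma 5.2 holds for $G'$. Lemma 5.3 holds as well, because every action of $G'$ induces one of $G$. The proof of Theorem 5.4 shows that $\mathcal R_{G'}$ is not efficiently learnable. ∎

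## 6 Conclusion and Future Work

A query-based learner can be carried across (de)compositions at no cost in queries if it asks only about legal instances. We showed that this restriction is compatible with polynomial time under arbitrary FDs and unary INDs. Under a standard cryptographic assumption, it ceases to be so at width two, even with only keys and INDs with equality, and no algorithm separates the easy schemas from the hard ones.

Pollux is a theoretical algorithm. Its polynomial has high degree, its constants depend on the schema, and we have not implemented it. Three questions remain open. The first is whether Theorem 4.8 extends to clauses that are not head-connected, which can match anywhere in a completion. The second is whether the running time can be made polynomial in the schema as well. The third concerns wide INDs without FDs, since our lower bound uses keys in an essential way.
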